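# A short proof of the oracle property in subgroup analysis for multi-response regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Concave pairwise fusion is widely used to find latent subgroups in regression. Its main guarantee is that the oracle least squares estimator is a local minimizer of the penalized criterion with probability tending to one. Wu, Zhou and Zheng obtained this guarantee for multiple responses by a two-step comparison, which needs uniform estimates on nested neighborhoods. Here, we derive it from one exact identity and one tail inequality. The proof uses fewer assumptions and gives a finite-sample probability bound. We also make explicit a margin in the separation condition that the original proof uses, and show that the conclusion can fail without it.

**Keywords:** multi-response regression; subgroup analysis; concave penalties; oracle property

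## 1 Introduction

A population often consists of subgroups whose members respond differently even after adjustment for covariates. Ma and Huang [1] modeled this by giving each subject its own intercept and fusing the intercepts through a concave penalty, such as SCAD [2] or MCP [3]. Wu, Zhou and Zheng [4] extended the method to multiple responses. Their main result, Theorem 3.2, states that the least squares estimator computed from the true subgroups is a local minimizer of the criterion with probability tending to one. It rests on their Theorem 3.1, an error bound for that estimator.

The usual proof of such results has two steps, as in Ke et al. [5]. A candidate is compared with its groupwise average, and the average is then compared with the oracle estimator. This scheme is followed in Refs. [1, 4, 6], and more recently by Teng et al. [7] for a related penalty. It applies the mean value theorem at an unknown intermediate point. The residuals and the derivative of the penalty must therefore be bounded uniformly over the intersection of two neighborhoods, and these bounds take up most of the proof.

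Other arguments work at the proposed solution itself. For convex clustering, Panahi et al. [8] gave a recovery condition in terms of cluster diameter divided by cluster size. Jiang et al. [9] used scaled pairwise differences as subgradients in a characterization due to Chiquet et al. [10]. These arguments need convexity to pass from stationarity to minimality. In sparse regression, checking conditions at the oracle fit is standard; see Kim et al. [11], and Huang et al. [12] for a finite-sample bound for the group MCP. Shin and Park [13] proved strict local minimality under SCAD by a single expansion. The penalties there separate over coordinates or disjoint blocks, which the fusion penalty does not.

In this article, we expand the fusion criterion once, at the oracle estimator. By the normal equations, its increment is exactly a square plus a sum over pairs in the same subgroup, and every summand is nonnegative. Expanding at the oracle fit is the idea from sparse regression just mentioned. Writing a linear term as a sum over pairs appears in Ref. [4, (A10)] and, in dual form, in Ref. [9]. Our contribution is that these two devices together make the rest of the usual argument unnecessary. No averaged candidate, intermediate point, uniform estimate, subgradient or optimality theorem is needed, and no cited result is used in the proofs.

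Section 2 describes the model, and Section 3 states the results. Section 4 examines the boundary of the separation condition, and Section 5 concludes. The proofs are in the Appendix.

## 2 Multi-response regression with concave pairwise fusion

### 2.1 Model setting

The model of Ref. [4] is

$$Y=XB^0+C^0+E,\qquad C^0=W\alpha^0. \tag{1}$$

The response $Y$ and the noise $E$ are $n\times q$ matrices with $n\ge2$. The design $X$ is a fixed $n\times p$ matrix, and $B^0$ is $p\times q$. The subgroups $\psi_1,\dots,\psi_K$ partition $\{1,\dots,n\}$, and $W$ is the $n\times K$ matrix with entries $\mathbf 1\{i\in\psi_k\}$. The rows of $\alpha^0=(\alpha_1^0,\dots,\alpha_K^0)^{\mathrm T}$ are the intercept vectors of the subgroups.

### 2.2 Estimators

For $C=(c_1,\dots,c_n)^{\mathrm T}\in\mathbb R^{n\times q}$, $B\in\mathbb R^{p\times q}$ and $\lambda>0$, the criterion is

$$Q_n(C,B)=\frac12\|Y-XB-C\|_F^2+\lambda\sum_{i<j}\rho(\|c_i-c_j\|_2), \tag{2}$$

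where the scaled penalty $\rho$ may depend on $\lambda$. Put $U=(W,X)$. When $U$ has full column rank, the oracle estimator is

$$\begin{pmatrix}\widehat\alpha^{\rm or}\\ \widehat B^{\rm or}\end{pmatrix}=(U^{\mathrm T}U)^{-1}U^{\mathrm T}Y,\qquad \widehat C^{\rm or}=W\widehat\alpha^{\rm or}.$$

Its residual matrix $R=(r_1,\dots,r_n)^{\mathrm T}=Y-X\widehat B^{\rm or}-\widehat C^{\rm or}$ satisfies the normal equations $U^{\mathrm T}R=0$, that is,

$$X^{\mathrm T}R=0,\qquad \sum_{i\in\psi_k}r_i=0\quad(1\le k\le K). \tag{3}$$

## 3 Theoretical properties

### 3.1 Notation and conditions

Let $m$ and $M$ be the smallest and largest subgroup sizes. Let $b_n=\min_{k\ne k'}\|\alpha_k^0-\alpha_{k'}^0\|_2$, where an empty minimum is $\infty$. We write $u_n\gg v_n$ if $v_n/u_n\to0$. The quantities $p,q,K$ and $\lambda$ may vary with $n$.

**Condition 3.1** The penalty satisfies $\rho(0)=0$ and $\liminf_{t\downarrow0}\rho(t)/t\ge1$. It is constant on $[a_0\lambda,\infty)$ for a constant $a_0>0$.

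**Condition 3.2** There is a constant $\kappa>0$ such that every column $\epsilon$ of $E$ satisfies $P(|v^{\mathrm T}\epsilon|>\|v\|_2\,x)\le2e^{-\kappa x^2}$ for all $v\in\mathbb R^n$ and $x>0$.

**Condition 3.3** There is a constant $C_1>0$ such that $\lambda_{\min}(U^{\mathrm T}U)\ge C_1m$.

Each condition follows from the one with the same number in Ref. [4], where $\kappa$ is called $c_1$ and the tail condition is likewise applied to each column of $E$. Several further assumptions of Ref. [4] are not needed: concavity and smoothness of $\rho$, the normalization and row bound on $X$, and the size requirement $m\gg q\sqrt{(K+p)n\log n}$.

The rate in Ref. [4, (18)] is

$$\phi_n=\kappa^{-1/2}C_1^{-1}m^{-1}q\sqrt{(K+p)\,n\log n}. \tag{4}$$

The leading factor is written there as a constant $C$. The value $\kappa^{-1/2}$ is the one for which the proof there gives the stated probability.

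### 3.2 Main results

The two theorems are numbered as in Ref. [4].

**Theorem 3.1** Under Conditions 3.2 and 3.3, with probability at least $1-2q(K+p)/n$,

$$\left\|\begin{pmatrix}\widehat\alpha^{\rm or}-\alpha^0\\ \widehat B^{\rm or}-B^0\end{pmatrix}\right\|_F\le\phi_n,\qquad \|\widehat C^{\rm or}-C^0\|_F\le\sqrt M\,\phi_n,\qquad \max_i\|\widehat c_i^{\,\rm or}-c_i^0\|_2\le\phi_n .$$

**Theorem 3.2** Assume Conditions 3.1–3.3 and $\eta_n:=b_n-a_0\lambda>0$. Let $\pi_n$ be the probability that $(\widehat C^{\rm or},\widehat B^{\rm or})$ fails to be a strict local minimizer of $Q_n$. Then

$$\pi_n\le2qK\exp\Big(-\frac{\kappa C_1m\eta_n^2}{4q}\Big)+2qn\exp\Big(-\frac{\kappa m^2\lambda^2}{4q}\Big). \tag{5}$$

In particular:

(i) If $\min(\lambda,\eta_n)\ge2\tau\phi_n$ for some $\tau>0$, then $\pi_n\le4n^{-\tau^2}$.

(ii) If $\lambda\gg\phi_n$ and $b_n>a\lambda$ for some constant $a>a_0$, then, with probability tending to one, $Q_n$ has a strict local minimizer equal to $(\widehat C^{\rm or},\widehat B^{\rm or})$.

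Part (ii) is the oracle property of Ref. [4].

**Remark 3.1** Ref. [4] uses the same letter $a$ for the unspecified constant in the penalty condition and for the one in $b_n>a\lambda$. Its proof uses a margin, namely the inequality $b_n-2\phi_n>a_0\lambda$ in the display after its (A8). Part (i) with $\tau=1$ covers this hypothesis and gives probability at least $1-4/n$. Any fixed positive multiple of $\phi_n$ also suffices as a margin. If the statement is instead read with $a=a_0$ and no margin, it is false, as Section 4 shows. The issue does not arise in Ref. [5], where $b_n$ denotes half the smallest gap.

Theorem 3.2 comes from the following deterministic fact.

**Proposition 3.1** Assume Condition 3.1 and let $U$ have full column rank. If

$$\min_{k\ne k'}\|\widehat\alpha_k^{\rm or}-\widehat\alpha_{k'}^{\rm or}\|_2>a_0\lambda\qquad\text{and}\qquad\max_i\|r_i\|_2<\frac{m\lambda}{2}, \tag{6}$$

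then $(\widehat C^{\rm or},\widehat B^{\rm or})$ is a strict local minimizer of $Q_n$.

Both conditions in (6) concern the oracle fit alone. Its errors and residuals are linear in $E$, so Condition 3.2 applies to them directly.

## 4 An example at the boundary

This section justifies Remark 3.1 and is not used in the proofs. Take $p=q=1$, $K=2$, and two subgroups of even size $m=n/2$. In each subgroup, let half of the covariates equal $1$ and half equal $-1$, so that $U^{\mathrm T}U=\operatorname{diag}(m,m,n)$. Let the errors be independent $N(0,1)$. Use the MCP with $\lambda=1$ and a fixed $\gamma>1$:

$$\rho(t)=\int_0^t(1-x/\gamma)_+\,dx,\qquad a_0=\gamma .$$

Finally, let $\alpha_1^0-\alpha_2^0=\gamma+\eta_n$ with $\eta_n>0$. The assumptions of Ref. [4] on the penalty, noise, design and subgroup sizes hold, and so do $\lambda\gg\phi_n$ and $b_n>a_0\lambda$.

The fitted gap $\Delta=\widehat\alpha_1^{\rm or}-\widehat\alpha_2^{\rm or}$ has distribution $N(\gamma+\eta_n,4/n)$. Suppose that $0<\Delta<\gamma$, and add a small number $t$ to every fitted intercept in $\psi_1$. By (3), the criterion changes by

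$$\tfrac12mt^2+m^2\{\rho(\Delta+t)-\rho(\Delta)\}.$$

The derivative at $t=0$ is $m^2(1-\Delta/\gamma)\ne0$, so the oracle estimator is not a local minimizer. With $\Phi$ the standard normal distribution function,

$$P(0<\Delta<\gamma)=\Phi(-\eta_n\sqrt n/2)-o(1).$$

For $\eta_n=1/n$, this tends to $1/2$. More generally, the oracle property in this example requires $\sqrt n\,\eta_n\to\infty$. That is exactly the condition under which the right side of (5) tends to zero here.

## 5 Conclusions

The oracle property of concave pairwise fusion follows from two facts about the oracle fit. Its subgroup intercepts are far enough apart for the penalty to be flat, and its residuals are smaller than $m\lambda/2$. One identity turns these facts into strict local minimality, and one tail inequality shows that they hold with high probability. As in Ref. [4], the result is local. It does not say that the oracle estimator is a global minimizer or that a given algorithm finds it.

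## Appendix

### A.1 Proof of Proposition 3.1

Perturb $(\widehat C^{\rm or},\widehat B^{\rm or})$ by $(H,D)$, where $H=(h_1,\dots,h_n)^{\mathrm T}$ is small. By the first inequality in (6), the penalty terms between different subgroups do not change. Within a subgroup, the term for $\{i,j\}$ changes from $0$ to $\lambda\rho(\|h_i-h_j\|_2)$.

Since $X^{\mathrm T}R=0$, the loss changes by $\frac12\|XD+H\|_F^2-\sum_ir_i^{\mathrm T}h_i$. Since the residuals sum to zero over $\psi_k$, we have $\sum_{i\in\psi_k}r_i^{\mathrm T}h_i=\sum_{i\in\psi_k}r_i^{\mathrm T}(h_i-h_j)$ for every $j$. Averaging over $j\in\psi_k$ gives

$$\begin{aligned}&Q_n(\widehat C^{\rm or}+H,\widehat B^{\rm or}+D)-Q_n(\widehat C^{\rm or},\widehat B^{\rm or})\\ &\quad=\frac12\|XD+H\|_F^2+\sum_{k=1}^K\sum_{i,j\in\psi_k}\left\{\frac\lambda2\rho(\|h_i-h_j\|_2)-\frac{r_i^{\mathrm T}(h_i-h_j)}{|\psi_k|}\right\},\end{aligned} \tag{A1}$$

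where the inner sum runs over ordered pairs.

Put $t=\|h_i-h_j\|_2$. The term in braces is zero if $t=0$. Otherwise it is at least

$$\frac{\lambda t}{2}\left(\frac{\rho(t)}t-\frac{2\|r_i\|_2}{m\lambda}\right),$$

which is positive for small $t$, by Condition 3.1 and the second inequality in (6).

Hence (A1) is nonnegative for all sufficiently small $H$. If it vanishes, then $H$ is constant on each subgroup, say $H=WA$, and $WA+XD=0$. The full column rank of $U$ then forces $H=0$ and $D=0$. ∎

### A.2 Proof of Theorem 3.1

Let $v\in\mathbb R^n$ be fixed with $\|v\|_2\le\sigma$, and let $\sigma,s>0$. If $\|E^{\mathrm T}v\|_2\ge s$, then one of the $q$ coordinates of $E^{\mathrm T}v$ has absolute value at least $s/\sqrt q$. Condition 3.2, with $x\uparrow s/(\sigma\sqrt q)$, therefore gives

$$P(\|E^{\mathrm T}v\|_2\ge s)\le2q\exp\Big(-\frac{\kappa s^2}{q\sigma^2}\Big). \tag{A2}$$

Put $G=(U^{\mathrm T}U)^{-1}U^{\mathrm T}$. By (1),

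$$\begin{pmatrix}\widehat\alpha^{\rm or}-\alpha^0\\ \widehat B^{\rm or}-B^0\end{pmatrix}=GE .$$

Since $GG^{\mathrm T}=(U^{\mathrm T}U)^{-1}$, each row of $G$ has squared norm at most $1/(C_1m)$. Thus (A2) applies to each row of $GE$ with $\sigma^2=1/(C_1m)$.

The number $m$ is a diagonal entry of $U^{\mathrm T}U$, so $C_1\le1$. As also $m\le n$, definition (4) yields

$$\frac{\kappa C_1m\phi_n^2}{q}\ge q(K+p)\log n,\qquad \frac{\kappa m^2\phi_n^2}{q}\ge qn\log n. \tag{A3}$$

Take $s=\phi_n/\sqrt{K+p}$. By (A2) and (A3), each of the $K+p$ rows of $GE$ has norm at least $s$ with probability at most $2q/n$. A union bound proves the first assertion. The other two follow because every row of $\widehat C^{\rm or}-C^0$ is a row of $\widehat\alpha^{\rm or}-\alpha^0$, and each of the latter is repeated at most $M$ times. ∎

### A.3 Proof of Theorem 3.2

By the triangle inequality, (6) holds whenever

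$$\max_k\|\widehat\alpha_k^{\rm or}-\alpha_k^0\|_2<\eta_n/2\qquad\text{and}\qquad\max_i\|r_i\|_2<m\lambda/2 .$$

The $K$ vectors in the first maximum are rows of $GE$, so (A2) applies with $\sigma^2=1/(C_1m)$. The $n$ vectors in the second are the rows of $R=(I_n-UG)E$. Since $I_n-UG$ is an orthogonal projection, (A2) applies to them with $\sigma=1$. A union bound and Proposition 3.1 give (5).

For (i), put $z=n^{-\tau^2}$. We may assume $z\le1/2$, since otherwise $4z>1$. By (A3), the two terms in (5) are at most $2Nz^N$, with $N=qK$ and $N=qn$ respectively. Each is at most $2z$, because $N\le2^{N-1}$ for every integer $N\ge1$.

For (ii), we have $\eta_n>(a-a_0)\lambda\gg\phi_n$. Hence (i) applies with $\tau=1$ for all large $n$, and $\pi_n\le4/n\to0$. ∎
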